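# Optimal online learning of orders and ratings in poly(log log) time with one-sided graph sparsification

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Data about $n$ players, documents or models often arrive as a stream of pairwise comparisons, and each outcome must be predicted before it is revealed. If the outcomes follow an unknown *total order*, the optimal number of mistakes is $\Theta(n\log n)$. If they are arbitrary, and we compete in log loss with bounded *ratings* (Bradley & Terry, 1952), the optimal regret after $T\gg n$ rounds is $\Theta(n\log(T/n))$.

The known ways of reaching these rates are expensive. For orders, Goldman et al. (1993) approximately count linear extensions, and Maass & Turán (1994) use cutting planes. The fastest general cutting-plane method spends about $n^2$ time per mistake (Jiang et al., 2020). Alon et al. (2026) use convex geometry to obtain optimal bounds for learners that output a full order and receive some false answers. For ratings, second-order methods obtain logarithmic regret with at least $n^2$ time and space per round (Hazan et al., 2007; Jézéquel et al., 2020). Exponential weights depend only logarithmically on the size of the ratings, but must sample from an $n$-dimensional posterior (Foster et al., 2018; Di Gennaro et al., 2026). The Elo system takes constant time, but it is online gradient descent, and its guarantee is $O(\sqrt{nT})$ (Tang et al., 2025).

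Can the optimal rates be reached at nearly the cost of Elo? This is the pairwise-comparison case of the question of obtaining second-order guarantees at first-order cost, raised for exp-concave losses by Koren (2013). We know of no published method that reaches either rate with update time sublinear in $n$.

In this paper we answer the question positively for comparisons.

- We learn a total order with the optimal $O(n\log n)$ expected mistakes, in $O((\log\log n)^2)$ time per comparison.
- Against ratings with gaps at most $B$, we obtain expected regret $O(n\log(2B)\log(2+T/n))$, in $O(\log\log n\cdot\log\log(BT))$ time per comparison. This is optimal for constant $B$, and extends to unrestricted ratings at the price of one logarithmic factor.

We start from the idea of Calandriello, Lazaric & Valko (2026). They run graph-based semi-supervised learning on a sparsifier that is resampled as edges stream in (Kelner & Levin, 2013), and argue that a constant-factor approximation of the Laplacian leaves the learning rate unchanged. We apply this idea to the graph of past comparisons. Here a much weaker approximation suffices, and it can be maintained and queried without solving any linear system.

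## 2. Ranking with One-Sided Sparsification

**Notation.** In round $t$ the environment presents distinct items $i_t,j_t\in[n]$, the learner predicts, and the outcome $y_t\in\{-1,+1\}$ is revealed. A comparator $\theta\in\mathbb R^n$ is fixed in advance, and $u_t=\theta_{i_t}-\theta_{j_t}$. The environment may see the learner's state and all its past coins. In the order problem the learner predicts a sign $\hat y_t$. In the rating problem it predicts $z_t\in\mathbb R$, and its regret is
$$\mathcal R_T(\theta)=\sum_{t=1}^T\big(\ell(y_tz_t)-\ell(y_tu_t)\big),\qquad \ell(x)=\ln(1+e^{-x}).$$
For a sequence fixed in advance, $\theta$ may be chosen in hindsight. We write $\sigma(x)=1/(1+e^{-x})$ and $\psi(x)=\min\{x^2,|x|\}$. Running times are expected and amortized, with unit cost for real operations, random draws and hashing. Logarithms inside $O(\cdot)$ are at least one.

An *arc* $e=(i,j,o_e)$ has a tail $i$, a head $j$ (possibly equal to $i$) and a real *offset* $o_e$. Its *residual* is $\rho(e)=\theta_i-\theta_j-o_e$ and its *cost* is $\psi(e)=\psi(\rho(e))$. These two quantities appear only in the analysis. The reversed arc is $\bar e=(j,i,-o_e)$. Arcs are concatenated by $(i,j,o)\oplus(j,l,o')=(i,l,o+o')$, so residuals add.

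**Routers.** The Hessian of the cumulative loss is a weighted Laplacian of the past comparisons. A Newton step moves the prediction for a pair in proportion to its effective resistance. A single path gives an upper bound on this resistance, a fact used for sparsification by Kapralov & Panigrahy (2012) and Koutis (2014). We ask for a sparse graph that supplies such paths.

**Definition 1.** An *$\varepsilon$-router* with constant $C$ is a randomized data structure that stores arcs, called *edges*. Each edge is created with a weight $w_e>0$ and a budget $\kappa_e\ge w_e$, and may later be discarded. There are two operations.

- $\mathrm{Route}(i,j)$ is a function of the current state. It either fails or returns a walk from $i$ to $j$ made of distinct stored edges, each possibly reversed.
- $\mathrm{Insert}(i,j,o)$ updates the state. The insertion *fails* if $\mathrm{Route}(i,j)$ would have failed just before it. Otherwise it *uses* the edges of that route.

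For every fixed $\theta$ and every adaptive sequence of a bounded random number $N$ of insertions, we require:

- **(P1)** Every route $P$ has $\sum_{e\in P}\kappa_e/w_e^2\le\varepsilon$, and each edge $e$ is used at most $\kappa_e$ times.
- **(P2)** The expected number of failed insertions is at most $\varepsilon\,\mathbb EN+Cn$.
- **(P3)** $\mathbb E\sum_{e\text{ ever created}}w_e\psi(e)\le\mathbb E\sum_{e\text{ inserted}}\psi(e)$.

With zero offsets and quadratic cost, (P3) would be one of the two inequalities that define a spectral sparsifier, taken in expectation. Properties (P1) and (P2) replace the other inequality: most arriving pairs are joined by a path of small resistance.

**Sparse-Rank.** The learner keeps an $\varepsilon$-router $H_k$, with $\varepsilon=10^{-4}$, for each *stage* $k=-J,\dots,K$. Each stage is either *coarse* or *fine*.

| Problem | $\lambda$ | $J$ | $K$ | Coarse stages |
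|---|---|---|---|---|
| Orders | $0$ | $\lceil\log_2n\rceil$ | $3$ | all |
| Ratings | $\ln(2+T/n)$ | $\lceil\log_2B\rceil$ | $\lceil\log_2(2+T/n)\rceil$ | $k<0$ |

Let $\Lambda_k=1+\lambda\min\{1,2^{-k}\}$. An edge $e$ of $H_k$ has a *capacity* and a *resistance*,
$$a_e=\frac{2^kw_e}{9},\qquad r_e=\frac{(2^k+16\Lambda_k)\,\kappa_e}{a_e^2}.$$
It also carries a flow $F_e$, initially zero, which changes sign under reversal. The edge is *frozen* if $|F_e|\ge a_e/2$.

Stage $k$ is *open* for a pair if $H_k$ returns a route with no frozen edge, and *closed* otherwise. By convention, stage $K+1$ is always closed, and the *base* stage $-J-1$ is coarse and always open with an empty route. Binary search between an open and a closed stage finds an open stage whose successor is closed. This needs no monotonicity.

> **Algorithm 1: Sparse-Rank, one round with pair $(i,j)$**
>
> 1. Find $k$ such that stage $k$ is open and stage $k+1$ is closed. Let $P$ be the route at stage $k$, with its edges oriented from $i$ to $j$.
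> 2. Set $x=\sum_{e\in P}(o_e+2r_eF_e)$ and $R=\sum_{e\in P}r_e$.
> 3. If $k$ is coarse, predict $\hat y=\operatorname{sign}(x)$, breaking ties to $+1$. For ratings, output $z=\hat y\ln(1+T/n)$. Observe $y$. If $y\ne\hat y$, set $g=y2^k$ and $o=0$, and declare the round *active*. Otherwise set $g=0$.
> 4. If $k$ is fine, output $z=\operatorname{sign}(x)(|x|-R)_+$. Observe $y$, and set $g=y\sigma(-yz)$ and $o=z$. Declare the round *active* with probability $2^{-k}\sigma'(z)$.
> 5. Add $g$ to $F_e$ for every $e\in P$.
> 6. If the round is active, insert $(i,j,o)$ into those of $H_k$ and $H_{k+1}$ that exist.

Coarse stages run a perceptron on the edges of the router, and fine stages run gradient descent on them. The shrinkage toward zero and the curvature $\sigma'(z)$ in line 4 adapt the two main devices of Jézéquel et al. (2020). Updating a flow along one path resembles the cycle updates of Kelner et al. (2013).

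**A layered router.** Let $\phi_0=0$, $\phi_1=1$ and $\phi_{h+2}=\phi_{h+1}+\phi_h$. For each layer $h\ge0$, put
$$c_h=c_02^{\phi_h},\quad d_h=8\cdot2^{\phi_{h+1}},\quad s_h=c_hd_h,\quad U_h=\frac{13\cdot2^{h+1}}{\varepsilon},\quad G_h=\prod_{l=0}^h15U_l .$$
For fixed $\varepsilon$ we have $G_h=2^{O(h^2)}$, while $\phi_h$ grows exponentially. We can therefore choose the integer $c_0$, depending only on $\varepsilon$, so that
$$\sum_{h\ge0}\frac{2\cdot4^{h+1}G_h^2}{c_h}\le\varepsilon. \tag{1}$$
In particular $U_h\le c_h$.

Layer $0$ contains all items, and the other layers start empty. A node of layer $h$ keeps three kinds of outgoing arcs, each created with some *tickets*:

- a list of fewer than $d_h$ *links* to nodes of layer $h$, with $c_h$ tickets each;
- at most one *spoke* to a node of layer $h+1$, with $s_h$ tickets;
- at most one *pointer* to a node of layer $h+1$, with $d_h$ tickets.

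Initially there are no arcs. An arc is discarded when its tickets run out. The edges of the router are the links and spokes. The budget $\kappa_e$ is the initial number of tickets, and $w_e=\kappa_e/(2^{h+1}G_h)$. After every $M=s_0n$ insertions, the structure is reset to its initial state.

> **Algorithm 2: Insert $e=(i,j,o)$ at layer $h$, starting from $h=0$**
>
> Apply the first case that holds.
>
> 1. If $i=j$, stop.
> 2. If a link joins $i$ and $j$ in either direction, take one ticket from it.
> 3. If $i$ and $j$ have spokes $e_i$ and $e_j$, take one ticket from each, and insert $\bar e_i\oplus e\oplus e_j$ at layer $h+1$.
> 4. Otherwise a *miss* occurs. Reverse $e$ if needed, so that its tail $i$ has no spoke. With probability $U_h/c_h$, add $e$ to the links of $i$. If $i$ now has $d_h$ links, it *fires*.
>
> When $i$ fires, let $A$ be the set of its links whose head has a pointer.
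>
> - *Success* ($|A|\ge d_h/2$). Draw a uniform link from $A$, and concatenate it with the pointer of its head to form the spoke of $i$. Take one ticket from the pointer at the head of every link in $A$.
> - *No success* ($|A|<d_h/2$). With probability $1/d_h$, *promote* $i$: add it to layer $h+1$, and for each of its links $f\notin A$, give the head of $f$ the pointer $\bar f$.
>
> In both cases, discard all links of $i$.

$\mathrm{Route}$ follows the same cases without changing anything. It returns the empty walk in case 1 and the link in case 2. In case 3 it returns $e_i$, then the route between the two heads at layer $h+1$, then $\bar e_j$. It fails if it reaches case 4 at any layer.

Clustering with doubly exponentially growing degrees comes from emulators and distance oracles (Thorup & Zwick, 2006; Andoni et al., 2020; Forster et al., 2023). Opening a center with a fresh coin follows Meyerson (2001). We add the tickets, which control congestion in expectation. Each layer then inflates costs, but (1) shows that the growth of the budgets absorbs the inflation. This is why no logarithmic factor is lost.

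## 3. Theoretical Analysis

**Theorem 1 (orders).** Let $\theta$ be any permutation of $1,\dots,n$. Over any number of rounds, the expected number of mistakes of Sparse-Rank is at most
$$O(n\log n)+8\,\mathbb E\sum_t(-y_tu_t)_+ .$$
In particular, it is $O(n\log n)$ when the outcomes follow the order $\theta$. The algorithm uses $O((\log\log n)^2)$ time per round and $O(n\log n)$ space.

**Theorem 2 (ratings).** Let $B\ge1$ and $\lambda=\ln(2+T/n)$. For every $\theta$ such that $|u_t|\le B$ almost surely for all $t$,
$$\mathbb E\,\mathcal R_T(\theta)=O\big(n\lambda\log(2B)\big).$$
The algorithm uses $O(\log\log n\cdot\log\log(BT))$ time per round and $O(n\log(BT))$ space. When run with $B=n\lambda$, it satisfies $\mathbb E\,\mathcal R_T(\theta)=O(n\lambda\log(n\lambda))$ for every $\theta\in\mathbb R^n$.

Both results rest on the following one.

**Theorem 3 (router).** For every constant $\varepsilon\in(0,1)$, the layered structure is an $\varepsilon$-router with $C=\varepsilon s_0$, which does not depend on $n$. It uses $O(n)$ space and $O(\log\log n)$ time per operation, and its routes have $O(\log\log n)$ edges.

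The constants in Theorems 1 and 2 are universal. Nothing is assumed about the connectivity or the spectral gap of the comparison graph. The bound $B$ concerns only pairs that actually meet, and it enters through its logarithm.

**Proof of Theorem 3.**

**Step 1 (size of the layers).** Consider one period between resets. At most $M$ arcs are inserted at each layer. Let $\nu_h=M/s_h$, so that $\nu_0=n$ and $\nu_{h+1}=8\nu_h/d_h$. We show by induction that layer $h$ has at most $\nu_h$ nodes.

At most $\nu_h$ spokes of layer $h$ remain at the end of the period, and at most $2M/s_h=2\nu_h$ run out of tickets. Hence at most $3\nu_h$ spokes are created, which means at most $3\nu_h$ firings succeed.

Each success takes at most $d_h$ pointer tickets, so at most $3\nu_h$ pointers run out. At most $\nu_h$ remain, so at most $4\nu_h$ pointers are created. The links of a node have distinct heads, because case 2 precedes case 4. Each promotion therefore creates more than $d_h/2$ pointers. There are thus at most $8\nu_h/d_h=\nu_{h+1}$ promotions, which completes the induction.

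Since $\nu_h=2n/2^{\phi_{h+2}}$, only $O(\log\log n)$ layers are nonempty. An insertion creates at most one link, and a firing creates no more arcs than the links it discards. The space is therefore $O(M)=O(n)$. With hash tables, an operation costs $O(1)$ per layer. We charge each firing to its links and each reset to its $M$ insertions.

**Step 2 (routes).** A route has at most two edges per layer, and they are distinct. An edge of layer $h$ has
$$\kappa_e/w_e^2=4^{h+1}G_h^2/\kappa_e\le4^{h+1}G_h^2/c_h .$$
Every use takes a ticket. So (1) gives (P1).

**Step 3 (failures).** Fix a period, and condition on the history just before its first insertion is processed. An unsuccessful firing leads to a promotion with probability $1/d_h$, by a fresh coin. By Step 1, the expected number of unsuccessful firings in layer $h$ is at most $8\nu_h$. The expected number of all firings is then at most $11\nu_h$.

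At most $\nu_hd_h$ links remain at the end. At most $M/c_h=\nu_hd_h$ run out of tickets. Every other link is discarded by a firing, and each firing discards $d_h$ of them. Hence at most $13\nu_hd_h=13M/c_h$ links are created in expectation.

A miss creates a link with probability $U_h/c_h$, so the expected number of misses in layer $h$ is at most $13M/U_h=\varepsilon M/2^{h+1}$. An insertion fails exactly when it ends in a miss. A period therefore has at most $\varepsilon M$ failures in conditional expectation. At most $N/M+1$ periods receive an insertion, and (P2) follows.

**Step 4 (costs).** The function $\sqrt\psi$ is concave and increasing in $|x|$ and vanishes at zero, so it is subadditive. By Cauchy–Schwarz,
$$\psi(x_1+\dots+x_m)\le m\big(\psi(x_1)+\dots+\psi(x_m)\big). \tag{2}$$
Let $L_h$ be the expected total cost of the arcs inserted at layer $h$. The sums below run over the arcs created in layer $h$ during all periods. The cost of an arc is determined before the coin that makes it a link, so
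$$c_h\,\mathbb E\sum_{\text{links}}\psi(e)\le U_hL_h. \tag{3}$$

Consider a successful firing, and let $p(f)$ be the pointer at the head of $f\in A$. By (2) and $|A|\ge d_h/2$, the conditional expectation of $s_h$ times the cost of the new spoke is at most
$$4c_h\sum_{f\in A}\big(\psi(f)+\psi(p(f))\big).$$
A link takes part in at most one firing, and a pointer appears in at most $d_h$ of these sums. A link of an unsuccessful firing yields a pointer of the same cost with probability at most $1/d_h$. Hence $d_h\,\mathbb E\sum_{\text{pointers}}\psi(e)$ is at most the expected cost of the links in unsuccessful firings. Adding the links of successful firings and using (3),
$$s_h\,\mathbb E\sum_{\text{spokes}}\psi(e)\le4c_h\,\mathbb E\sum_{\text{links}}\psi(e)\le4U_hL_h. \tag{4}$$

An arc passed to layer $h+1$ is a concatenation of three arcs, and a spoke enters at most $s_h$ such concatenations. By (2) and (4),
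$$L_{h+1}\le3(1+4U_h)L_h\le15U_hL_h.$$
Thus the edges of layer $h$ satisfy $\mathbb E\sum\kappa_e\psi(e)\le5U_hL_h\le G_hL_0$. Dividing by $2^{h+1}G_h$ and summing over $h$ gives (P3). ∎

**Proof of Theorems 1 and 2.** A round makes $O(\log(J+K+2))$ route queries, one path update and at most two insertions. Theorem 3 then gives the time and space bounds. For the rest, fix $\theta$ and a finite horizon. There are finitely many possible histories, so all expectations are finite.

**Step 1 (a potential).** Summing over all edges ever created, with discarded edges keeping their last flow, define
$$V=\sum_e\big(F_e\rho(e)-r_eF_e^2\big).$$
It starts at zero and changes only in line 5. Along a route, $\sum_{e\in P}\rho(e)=u-\sum_{e\in P}o_e$. A round at a stage $k\ge-J$ therefore has
$$\Delta V=g(u-x)-Rg^2,\qquad R\le81\varepsilon\,\frac{2^k+16\Lambda_k}{4^k}, \tag{5}$$
where the bound on $R$ comes from (P1). At the base stage $\Delta V=0$.

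An edge on a route has $w_e\ge w_e^2/\kappa_e\ge1/\varepsilon$, so $|g|\le2^k\le a_e/2$. Frozen edges receive no flow, so $|F_e|\le a_e$ at all times. For $|\alpha|\le1$ and real $\xi$ we have $\alpha\xi\le\psi(\xi)+\alpha^2/4$, as is seen by separating $|\xi|\ge1$ from $|\xi|<1$. Hence
$$F_e\rho(e)\le a_e\psi(e)+\frac{F_e^2}{4a_e}.$$
The part $2^k\kappa_e/a_e^2$ of $r_e$ is at least $1/(4a_e)$. The remaining part contributes at least $4\Lambda_k\kappa_e$ to $r_eF_e^2$ when $e$ is frozen. So for every edge of $H_k$,
$$F_e\rho(e)-r_eF_e^2\le a_e\psi(e)-4\Lambda_k\kappa_e\mathbf 1\{e\text{ frozen}\}.$$

Let $Z_k$ be the expected total budget of the edges of $H_k$ that ever freeze, and let $Z=\sum_k\Lambda_kZ_k$. Define the *charge* $Q_t$ of a round at stage $k$ as $2^k\psi(u-o)/3$ if it is active, and as zero otherwise. Apply (P3) to each $H_k$ and multiply by $2^k/9$. Since $(2^k+2^{k+1})/9=2^k/3$, the final potential satisfies
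$$\mathbb EV\le\mathbb E\sum_tQ_t-4Z. \tag{6}$$

**Step 2 (counting active rounds).** Let $X_k$ be the expected number of active rounds at stage $k$, for $-J-1\le k\le K$. The router $H_k$ receives $X_{k-1}+X_k$ insertions in expectation. Those coming from stage $k-1$ found stage $k$ closed, so each of them fails or uses a frozen edge. By (P1) and (P2),
$$X_{k-1}\le\varepsilon(X_{k-1}+X_k)+Cn+Z_k\qquad(-J\le k\le K).$$
Put $S=\sum_{k=-J-1}^K\Lambda_{k+1}X_k$ and $W=\sum_{k=-J}^K\Lambda_k$. Multiply the last display by $\Lambda_k$, sum over $k$, and use $\Lambda_k\le2\Lambda_{k+1}$. This gives
$$(1-3\varepsilon)S\le\Lambda_{K+1}X_K+CnW+Z. \tag{7}$$

**Step 3 (orders).** Here $\Lambda_k=1$, $W=J+4$, and $S$ is the expected number of mistakes. On a mistake at a stage $k\ge-J$ we have $yx\le0$, and (5) gives $Rg^2\le81\cdot24\,\varepsilon\le1$. Therefore
$$\Delta V\ge2^kyu-1\ge2^k|u|-16(-yu)_+-1.$$
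Since $Q_t\le2^k|u|/3$ and $|u|\ge1$,
$$Q_t+4\cdot\mathbf 1\{k=3\}\le\Delta V+1+16(-yu)_+ .$$
This also holds for a mistake at the base stage, where $Q_t\le1$ because $|u|\le n\le2^J$. Rounds without a mistake have $Q_t=\Delta V=0$.

Let $D=\mathbb E\sum_t(-y_tu_t)_+$. Summing over mistakes and using (6) yields $X_3+Z\le S/4+4D$. Substituting in (7) gives
$$S\le2Cn(J+4)+8D.$$
The first term does not depend on the horizon, so monotone convergence covers infinite sequences. This proves Theorem 1.

**Step 4 (one round of rating).** Let $\pi_t$ be the probability that round $t$ is active, and let $\bar Q_t$ be its expected charge, both given the past, the pair and $y_t$. We claim that a round at stage $k$ satisfies
$$\ell(yz)-\ell(yu)+\bar Q_t\le\Delta V+2\Lambda_{k+1}\pi_t+n/T. \tag{8}$$

*Coarse stage, correct sign.* Here $\ell(yz)\le n/T$ and $\bar Q_t=\Delta V=0$.

*Coarse stage, wrong sign.* Here $\ell(yz)=\lambda$, $\pi_t=1$ and $\Lambda_k=\Lambda_{k+1}=1+\lambda$. At the base stage $\bar Q_t\le2^kB\le1$, and (8) follows. At the other coarse stages we have $yx\le0$ and $2^k\le1/2$. Also $yu\ge|u|-2\ell(yu)$, because $\ell(yu)\ge(-yu)_+$. By (5), $Rg^2\le81\cdot17\,\varepsilon\Lambda_k\le\Lambda_k$, and so
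$$\Delta V\ge2^k|u|-\ell(yu)-\Lambda_k.$$
Since $\bar Q_t\le2^k|u|$, this gives (8).

*Fine stage.* The function $v\mapsto\ell(yv)$ has derivative $-g$ at $z$ and second derivative $\sigma'$. From $|\sigma''|\le\sigma'$ we get $\sigma'(z+\xi)\ge\sigma'(z)e^{-|\xi|}$, as in Bach (2010). Integrating twice, the first-order Taylor remainder at $u$ is at least $\sigma'(z)(e^{-\delta}+\delta-1)$, where $\delta=|u-z|$.

The expression $e^{-\delta}+\delta-1$ is at least $\delta^2/3$ for $\delta\le1$. By convexity it is at least $\delta/e$ for $\delta\ge1$. The remainder is thus at least $\sigma'(z)\psi(u-z)/3=\bar Q_t$. Using (5),
$$\ell(yz)-\ell(yu)+\bar Q_t\le g(u-z)=\Delta V+Rg^2+g(x-z).$$
Note that $\sigma'(z)=|g|(1-|g|)$. The sum $Rg^2+g(x-z)$ is at most $3R\sigma'(z)$ in each of three cases.

- If $z=0$, then $|g|=1/2$ and $|x|\le R$, so the sum is at most $3R/4$.
- If $yz>0$, the sum equals $R|g|(1+|g|)$, and $|g|\le1/2$.
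- If $yz<0$, the sum equals $R|g|(|g|-1)\le0$.

Finally, by (5) and $k\ge0$,
$$3R\sigma'(z)=3R\,2^k\pi_t\le243\cdot17\,\varepsilon\Lambda_k\pi_t\le\Lambda_{k+1}\pi_t .$$
This proves (8).

**Step 5 (regret).** Summing (8) and using (6) gives $\mathbb E\,\mathcal R_T(\theta)\le2S-4Z+n$. Stage $K$ is fine, so $X_K\le2^{-K}T\le n$. Also $\Lambda_{K+1}\le2$. Then (7) gives $2S\le8n+4CnW+4Z$, and the terms in $Z$ cancel:
$$\mathbb E\,\mathcal R_T(\theta)\le9n+4CnW.$$
Since $W\le J+K+1+(J+2)\lambda=O(\lambda\log(2B))$, the first bound of Theorem 2 follows.

For an arbitrary $\theta$, sort its coordinates and shrink to $\lambda$ every consecutive gap that exceeds $\lambda$. The resulting $\theta'$ has range at most $n\lambda$. For each pair, either $u'=u$, or the two have the same sign and $\lambda\le|u'|\le|u|$. Hence $\ell(yu')\le\ell(yu)+e^{-\lambda}$. As $Te^{-\lambda}\le n$, we get $\mathcal R_T(\theta)\le\mathcal R_T(\theta')+n$. Applying the first bound to $\theta'$ finishes the proof. ∎

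## 4. Tightness

Two standard arguments show that the rates cannot be improved, even with unlimited computation.

For orders, insert the items one at a time into a sorted list. Place item $m$ uniformly among the first $2^{\lfloor\log_2m\rfloor}$ of its $m$ possible positions, and present the comparisons of a balanced binary search for it. Every outcome is a fair coin given the past. So for every learner, some fixed order and fixed sequence force $\frac12\sum_{m\le n}\lfloor\log_2m\rfloor=\Omega(n\log n)$ expected mistakes.

For ratings, split the rounds evenly among $\lfloor n/2\rfloor$ disjoint pairs. Draw their gaps independently and uniformly from $[-1,1]$, and draw the outcomes from the Bradley–Terry model. The Bayes redundancy of $m$ observations from this one-parameter family is $\frac12\ln m-O(1)$ (Clarke & Barron, 1994). The regret is therefore $\Omega(n\log(T/n))$ once $T/n$ exceeds a constant. This matches Theorem 2 for constant $B$. For unrestricted ratings it leaves a factor $O(\log n+\log\log T)$.

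## 5. Conclusions and Future Work

Total orders and bounded Bradley–Terry ratings can be learned at the minimax rate, up to constants, in near-linear space and poly(log log) time per comparison. The approximation this needs is far weaker than a spectral sparsifier: one inequality in expectation, and a low-resistance path for most arrivals.

Several questions remain. Our constants are very large, and we make no claim about practical performance. The bound for unrestricted ratings is not known to be tight. The guarantees hold for a comparator fixed in advance, and Step 4 of the router analysis does not cover one chosen after seeing the learner's coins. Finally, our predictions need not be transitive. We do not know whether the same speed is possible for a learner that must maintain an actual order, as in Alon et al. (2026).
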